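\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PB}{\mathcal{P}_B}
\newcommand{\N}{\mathbf{N}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newenvironment{pf}[1]{\par\bigskip\noindent{\bf Proof of #1}\par\smallskip\noindent\ignorespaces}{\hfill$\square$\par}
\allowdisplaybreaks

\title{Confidence Bounds for Surface Integrals on Level Sets\\ without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

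\begin{document}
\maketitle

\begin{abstract}\noindent
The known confidence intervals for a surface integral on a density level set are asymptotic and require many derivatives. We ask what can be guaranteed in finite samples when nothing is known about the density except an upper bound. No informative upper confidence bound exists, but a consistent lower confidence bound does, and we determine how close it can come to the true value. At every three times differentiable density with a regular level set, the optimal gap for the surface area in $\R^d$ has order $n^{-4/(d+11)}$ for $d\le4$, $n^{-1/4}(\log n)^{1/8}$ for $d=5$, and $n^{-2/(d+3)}$ for $d\ge6$. One procedure attains this rate at all such densities, and no valid procedure improves on it at any of them. The same holds for smooth positive integrands with nonzero first variation. The procedure rests on a new inequality that bounds the loss of surface area by a negative Sobolev norm along the level set.
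\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\R^d$, $d\ge2$. For a fixed level $c>0$, write
\[
\M=\M_f=\{x:f(x)=c\},\qquad \Lc=\Lc_f=\{x:f(x)\ge c\}.
\]
We are concerned with inference for
\begin{equation}\label{surf}
\lambda(f,g)=\int_{\M}g\,d\mathscr H,
\end{equation}
where $g$ is a known positive function and $\mathscr H$ is $(d-1)$-dimensional Hausdorff measure. The main example is the surface area, $g\equiv1$. It measures the complexity of the high-density region, and it is needed to calibrate the confidence regions of Qiao and Polonik (2019).

Qiao (2021) studies kernel plug-in estimators of (\ref{surf}). For densities with $\nu>d+1$ derivatives he proves asymptotic normality and obtains a confidence interval whose coverage tends to $1-\alpha$ at each fixed $f$. Such smoothness cannot be checked from the data, and surface area is very sensitive to it, since invisible ripples in $f$ can make the area arbitrarily large. It is much less clear whether invisible changes can make the area \emph{small}. This suggests the question studied here: \emph{how much of $\lambda(f,g)$ can be certified from the sample without any smoothness assumption?}

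Fix $B>c$ and let $\PB$ be the class of all densities bounded by $B$. The functional $\lambda(\cdot,g)$ has a natural extension to $\PB$, given in (\ref{ext}) below. For $0<\alpha<1$, we call a statistic $L_n=L_n(X_1,\dots,X_n)$ an \emph{honest lower bound} if
\begin{equation}\label{honest}
\inf_{p\in\PB}\Pb_p\{L_n\le\lambda(p,g)\}\ge1-\alpha .
\end{equation}
Its quality at $f$ is measured by the gap $\lambda(f,g)-L_n$. Our main result is that, when $f$ happens to be smooth, the smallest possible gap has order
\begin{equation}\label{rate}
r_n=\begin{cases}
n^{-4/(d+11)}, & d=2,3,4,\\
n^{-1/4}(\log n)^{1/8}, & d=5,\\
n^{-2/(d+3)}, & d\ge6 .
\end{cases}
\end{equation}
Thus the length of a planar contour can be certified to within $n^{-4/13}$, and the area of a level surface in $\R^3$ to within $n^{-2/7}$. The rate is optimal at each individual density, not only in the worst case over a class. We also show that upper bounds are impossible, that lower bounds are impossible without a bound on the density, and that nothing is gained by requiring (\ref{honest}) only for infinitely differentiable densities.

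In the literature on (\ref{surf}), Cuevas et al.\ (2012) prove consistency for the surface area. Chen and Gao (2025) show that $n^{-\nu/(2\nu+1)}$ is a minimax lower bound over H\"older classes of order $\nu$, which matches the rate of Qiao (2021) when $\nu\ge d+1$. Boundary measures of a set are estimated under other sampling schemes by Cuevas et al.\ (2007), Jim\'enez and Yukich (2011), and Arias-Castro and Rodr\'iguez-Casal (2017). All these results assume regularity of the density or of the set. Kothari et al.\ (2014) and Neeman (2014) test the surface area of an arbitrary set, but they can query whether a point belongs to it. Here membership in $\Lc$ is never observed.

The closest work in spirit is Donoho (1988). He shows that lower semicontinuous functionals of a density, such as the number of modes, admit distribution-free lower confidence bounds although they admit no two-sided ones. The consistency statement in Theorem~\ref{main} is an application of his neighborhood procedure, and the impossibility results in Section~\ref{other} follow his line of argument. To our knowledge the rate (\ref{rate}), the inequality that attains it (Theorem~\ref{stab}) and the construction that shows its optimality (Theorem~\ref{lfd}) are new.

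The paper is arranged as follows. Notation and assumptions complete this section. Section~\ref{mainsec} contains the main theorem and the results on which it is built. Section~\ref{other} examines what happens when the coverage requirement is changed. Section~\ref{disc} is a short discussion, and all proofs are in Section~\ref{proofs}.

\subsection{Notation and geometric concepts}

We write $|A|$ for Lebesgue measure in the relevant dimension, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathcal B(x,r)$ for a closed ball. Also $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$.

A Borel set $A$ has \emph{finite perimeter} if the distributional gradient $D1_A$ is a finite vector measure. In that case $D1_A=\nn_A|D1_A|$, where $\nn_A$ is the inner unit normal and $|D1_A|$ is the restriction of $\mathscr H$ to the reduced boundary of $A$. Put $\Per_g(A)=\int g\,d|D1_A|$, and $\Per_g(A)=\infty$ if the perimeter is not finite. We use the basic facts about such sets (compactness, lower semicontinuity, smooth approximation, change of variables, and the Poincar\'e and relative isoperimetric inequalities) as they are given in Ambrosio et al.\ (2000, Chapter 3) and Maggi (2012, Chapters 12, 13 and 17).

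We call $A$ a \emph{version} of the super level set of a density $p$ if $p\ge c$ a.e.\ on $A$ and $p\le c$ a.e.\ outside $A$. Every version has $|A|\le1/c$. Define
\begin{equation}\label{ext}
\lambda(p,g)=\inf\{\Per_g(A):\ A\text{ is a version of the super level set of }p\}.
\end{equation}
This agrees with (\ref{surf}) for the regular densities defined below. For any continuous $p$ it is at most $\int_{\{p=c\}}g\,d\mathscr H$, so a lower bound for (\ref{ext}) is also a lower bound for that integral. Lemma~\ref{envelope} shows that (\ref{ext}) is the largest lower semicontinuous extension of (\ref{surf}) to $\PB$.

\subsection{Assumptions and their discussion}

The constants $0<c<B$ are fixed. Assumption (G) is in force throughout. The other two are used only to describe the gap, never the coverage.

\medskip\noindent
(G) The function $g:\R^d\to\R$ and its partial derivatives up to order two are bounded and continuous, and $g_0:=\inf g>0$.

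\medskip\noindent
(F) The density $f\in\PB$ has bounded continuous partial derivatives up to order three, $\M$ is nonempty, and $\nabla f\ne0$ on $\M$. We call such a density \emph{regular} and write $\N=\N_f=\nabla f/\|\nabla f\|$.

\medskip\noindent
(W) The function $w_g=\|\nabla f\|^{-1}\dv(g\N)$ does not vanish identically on $\M$.

\medskip\noindent
{\bf Discussion of the assumptions.}

1. A regular density is Lipschitz and integrable, so it vanishes at infinity and $\M$ is a compact hypersurface. For an integer $k\ge1$, let $\mathcal R_k$ be the set of regular densities $q$ whose partial derivatives up to order three are bounded by $k$ and which satisfy
\[
\|x\|\le k\quad\text{and}\quad\|\nabla q(x)\|\ge1/k\qquad\text{whenever }|q(x)-c|\le1/k .
\]
Every regular density lies in $\mathcal R_k$ for all large $k$.

2. The function $w_g$ is the one in the asymptotic variance of Qiao (2021, Theorem 2.1), and (W) says that this variance is positive. For $g\equiv1$, (W) always holds: $\dv\N$ is a multiple of the mean curvature, which is nonzero at a point of $\M$ farthest from the origin.

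\section{Lower confidence bounds for a bounded density}\label{mainsec}

\begin{theorem}\label{main}
Let $d\ge2$, $0<\alpha<1$, and let $r_n$ be given by (\ref{rate}).

\noindent(i) There are honest lower bounds $L_n^*$, $n\ge4$, depending only on $d,c,B,g$ and $\alpha$, such that for every $f$ satisfying (F),
\[
[\lambda(f,g)-L_n^*]_+=O_p(r_n)\qquad\text{under }\Pb_f .
\]
Moreover $\Pb_p\{L_n^*>t\}\to1$ for every $p\in\PB$ and every $t<\lambda(p,g)$.

\noindent(ii) Let $f$ satisfy (F) and (W). For every $\beta>0$ there is $\kappa>0$ such that, for all large $n$, every honest lower bound $L_n$ satisfies
\[
\Pb_f\{\lambda(f,g)-L_n\ge\kappa r_n\}\ge1-\alpha-\beta .
\]
\end{theorem}

\begin{remark}{\rm
a) The bound $L_n$ in part (ii) may be designed with full knowledge of $f$. So $L_n^*$ does as well, in order, as the best honest bound tailored to $f$. Derivatives of $f$ beyond the third bring no improvement.

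b) Rejecting when $L_n^*>t$ gives a test of $\lambda(p,g)\le t$ with level $\alpha$ over all of $\PB$. The theorem identifies $r_n$ as the separation rate of this testing problem at each density satisfying (F) and (W).

c) Part (ii) holds for every $\alpha<1$. Hence a statistic that is within $o_p(r_n)$ of $\lambda(f,g)$ at even one such $f$ has worst-case coverage tending to zero when it is used as a lower bound. This applies to the lower endpoint of the interval in Qiao (2021, Remark 2.1a), whose error is $O_p((nh)^{-1/2})$ for a bandwidth $h$ with $nh^{2d+3}\to\infty$. That interval is valid at each sufficiently smooth density, but by Theorem~\ref{nec}(i) not uniformly so, even over infinitely differentiable densities bounded by $B$.
}\end{remark}

Part (i) is obtained in two stages. We first compare an arbitrary $p\in\PB$ with a regular reference density $q$ through a quadratic form in $p-q$. We then choose $q$ from half of the data and estimate the quadratic form from the other half.

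\subsection{A deterministic lower bound}

The following heuristic indicates which quadratic form is needed. Suppose that the level set of $p$ is a graph of height $u$ over $\M_q$, with $u$ of order $a$. It may save an area of order $\int|u|$, but it pays an area of order $\int\|\nabla u\|^2$. A net saving therefore requires $u$ to be small in the Sobolev space $H^1(\M_q)$. Between the two surfaces $p-q$ has a definite sign, so it can be detected by testing against $u$. It should thus be enough to control $p-q$ in the dual space $H^{-1}$, in thin layers parallel to $\M_q$. The difficulty is that the level set of $p$ need not be a graph. It can have overhangs and small islands on which $p$ is as large as $B$, and these can hide the missing mass.

To define the form we use coordinates in which the level sets of $q$ are flat.

\begin{lemma}\label{charts}
For each $k$ there are $\tau\in(0,1/(8k))$ and $C<\infty$ with the following property. For every $q\in\mathcal R_k$, the set $\{0<|q-c|<8\tau\}$ is the union of the images of at most $C$ diffeomorphisms $\Phi$ of class $C^1$, defined on $U=(0,\tau)^{d-1}\times(0,8\tau)$, such that $\|D\Phi\|\le C$, $\|(D\Phi)^{-1}\|\le C$ and
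\[
q(\Phi(y,t))=c+\sigma t\qquad\text{for a sign }\sigma=\sigma_\Phi\in\{-1,1\}.
\]
\end{lemma}

Fix such a family of charts for each $k$ and $q\in\mathcal R_k$. A \emph{scale} is a number $s=2^{-j}\tau$, $j=0,1,\dots$. At scale $s$, divide $(0,\tau)^{d-1}$ into open cubes $R_z$ of side $s$. Write $z\sim z'$ if $R_z$ and $R_{z'}$ share a face, and let $\Lambda_s$ be the Laplacian of this grid, so that $v^T\Lambda_sv=\sum_{z\sim z'}(v_z-v_{z'})^2$, the sum being over unordered pairs. For a chart $\Phi$ put
\[
C_z=\Phi(R_z\times(s,2s)),\qquad \theta_z=s^{-d}\int_{C_z}(q-p),\qquad
\Q_{\Phi,s}=s^{d-1}\,\theta^T(s\mathbf I+\Lambda_s)^{-1}\theta .
\]
This is a discrete squared $H^{-1}$ norm of $p-q$ in one layer. We add a term of fixed resolution. Let $\mathcal G$ be a partition of $[-k,k]^d$ into cubes of side $\rho$, and set
\begin{equation}\label{Qdef}
\Q_{\mathcal G}=\sum_{G\in\mathcal G}\Big(\int_G(q-p)\Big)^2,\qquad
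\Q_a(p,q)=\Q_{\mathcal G}+\sum_\Phi\sum_{s\ge a}\Q_{\Phi,s}.
\end{equation}

\begin{theorem}\label{stab}
For each $k$ there are a side length $\rho>0$ and a constant $C_k$, depending only on $k,d,c,B$ and $g$, such that for all $q\in\mathcal R_k$, $p\in\PB$ and $a>0$,
\[
\lambda(p,g)\ \ge\ \lambda(q,g)-C_k\,\{a+\Q_a(p,q)\}.
\]
\end{theorem}

No regularity of $p$ or of its level set is assumed. From now on $\rho$ has the value given by this theorem.

\subsection{Construction of the confidence bound}

We split the sample and estimate a squared distance to a pilot estimator, as Robins and van der Vaart (2006) do for confidence balls. Take $a=r_n$. By (\ref{Qdef}), $\Q_a(p,q)=\|\int\Psi\,(p-q)\|^2$, where the vector-valued function $\Psi$ consists of the block $(1_G)_{G\in\mathcal G}$ and, for each chart $\Phi$ and scale $s\ge a$, the block
\[
s^{-(d+1)/2}(s\mathbf I+\Lambda_s)^{-1/2}(1_{C_z})_z .
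\]
With $n'=\lfloor n/2\rfloor$ and $\Psi_0=\Psi-\int\Psi q$, an unbiased estimator of $\Q_{r_n}(p,q)$ is
\[
\wh\Q(q)=\frac1{n'(n'-1)}\sum_{1\le i\ne j\le n'}\Psi_0(X_i)^T\Psi_0(X_j).
\]

\begin{lemma}\label{ustat}
For each $k$ there is a constant $C_k'$, depending only on $k,d,c,B$ and $g$, such that the following holds. For $n\ge4$, $q\in\mathcal R_k$, $p\in\PB$ and $0<\beta<1$, the number $\Q=\Q_{r_n}(p,q)$ satisfies
\[
\Pb_p\Big\{|\wh\Q(q)-\Q|>\frac{\Q}2+\frac{C_k'r_n}\beta\Big\}\le\beta
\qquad\text{and}\qquad
\Q\le\frac{C_k'\|p-q\|_\infty^2}{r_n}.
\]
\end{lemma}

The rate (\ref{rate}) arises in this lemma. The variance of $\wh\Q$ involves the sum of the squared eigenvalues of an inverse Laplacian in $d-1$ dimensions, and that sum converges exactly when $d-1<4$.

Let $\wh f$ be the kernel density estimator computed from $X_{n'+1},\dots,X_n$, with bandwidth $(\log n/n)^{1/(d+6)}$ and a continuous fourth order kernel that is a polynomial on the unit ball and zero outside it. Fix a sequence that is dense in $\mathcal R_k$ for the supremum norm. Let $\wh q_k$ be its first member with
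\[
\|\wh q_k-\wh f\|_\infty\le\inf_{q\in\mathcal R_k}\|q-\wh f\|_\infty+1/n .
\]
With $\alpha_k=2^{-k-1}\alpha$, define for $k\ge1$
\begin{equation}\label{Lnk}
L_{n,k}=\lambda(\wh q_k,g)-C_k\big\{r_n+2\wh\Q(\wh q_k)+2C_k'r_n/\alpha_k\big\},
\end{equation}
and put $L_{n,k}=0$ if $\mathcal R_k$ is empty. This is a plug-in estimator minus a penalty for lack of fit near the estimated level set.

For consistency at irregular densities we add the neighborhood bound of Donoho (1988). Let $E_1,E_2,\dots$ be the boxes with rational vertices, let $\varrho(P,P')^2=\sum_j2^{-j}[P(E_j)-P'(E_j)]^2$, and let $P_n$ be the empirical measure. Identifying densities with their distributions, put
\[
L_{n,0}=\inf\{\lambda(p',g):\ p'\in\PB,\ \varrho(P_n,p')<(n\alpha_0)^{-1/2}\},
\]
with $L_{n,0}=0$ if there is no such $p'$. The bound in Theorem~\ref{main} is $L_n^*=\max_{0\le k\le n}L_{n,k}$.

\subsection{Least favorable densities}

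We again begin with a heuristic. To lower $\lambda(f,g)$ by an amount of order $a$, one can flatten $f$ to the value $c$ in a slab of thickness $a$ on one side of $\M$, and move the surface across the slab. This is detected as soon as $na^3$ is large, so it gives only the rate $n^{-1/3}$.

A better construction keeps the mass of $f-c$ in the slab, but concentrates it on randomly placed pins of width $w$ that cover a fraction $1/M$ of the surface. The new surface must stay at its old position on the pins and is free to sag between them. This saves an area of order $a$ and costs $a^2/(Mw^2)$, so $w^2$ must be a large multiple of $a/M$. A similar balance between small obstacles and Dirichlet energy governs perforated domains (Rauch and Taylor, 1975; Cioranescu and Murat, 1982). The random density has mean $f$, and the $\chi^2$ divergence of the resulting mixture has order
\[
n^2a^6M^2w^{d-1}\asymp n^2a^{(d+11)/2}M^{(5-d)/2}.
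\]
For $d\le4$ it is best to keep $M$ bounded. For $d\ge6$ it is best to take $M\asymp1/a$, the largest value that keeps the density between $0$ and $B$. For $d=5$ all values of $M$ are equally good, and sharing the mass among about $\log n$ of them gains a logarithm. The precise result is as follows.

\begin{theorem}\label{lfd}
Let $f$ satisfy (F) and (W). There are $\kappa_1>0$ and $C<\infty$ such that, for every $\epsilon\in(0,1]$ and all large $n$, there is a random density $p_Z$, taking finitely many values in $\PB$, with
\[
\lambda(p_Z,g)\le\lambda(f,g)-\kappa_1\epsilon r_n\quad\text{surely},\qquad
\big\|\E\,p_Z^{\otimes n}-f^{\otimes n}\big\|_{L^1}\le C\epsilon^3 .
\]
\end{theorem}

\section{Confidence bounds under other coverage requirements}\label{other}

In this section we show that (\ref{honest}) is the appropriate requirement when no quantitative smoothness is known. Let $\PB^\infty$ be the set of regular densities that are infinitely differentiable and compactly supported.

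\begin{theorem}\label{nec}
Let $n\ge1$.

\noindent(i) For every statistic $L_n$, the infimum in (\ref{honest}) is unchanged when $\PB$ is replaced by $\PB^\infty$.

\noindent(ii) If $\Pb_p\{U_n\ge\lambda(p,g)\}\ge1-\alpha$ for all $p\in\PB^\infty$, then $\Pb_f\{U_n=\infty\}\ge1-\alpha$ for every regular $f$.

\noindent(iii) If $\Pb_p\{L_n\le\lambda(p,g)\}\ge1-\alpha$ for all bounded densities $p$, with no common bound, then $\Pb_f\{L_n\le0\}\ge1-\alpha$ for every density $f$.
\end{theorem}

By part (i), the rate $r_n$ is not caused by discontinuous densities, by flat parts, or by the choice of the extension (\ref{ext}). The proof uses the next lemma, which also gives the consistency of $L_{n,0}$.

\begin{lemma}\label{envelope}
Let $p\in\PB$.

\noindent(i) If $p_i\in\PB$ and $\varrho(p_i,p)\to0$, then $\lambda(p,g)\le\liminf_i\lambda(p_i,g)$.

\noindent(ii) If $\lambda(p,g)<\infty$, there are $p_i\in\PB^\infty$ with $p_i\to p$ in $L^1$ and $\lambda(p_i,g)\to\lambda(p,g)$.
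\end{lemma}

\section{Discussion}\label{disc}

A bound on the density is enough to certify the surface area of a level set from below. The cost of dispensing with smoothness is the difference between $r_n$ and the estimation rate $n^{-\nu/(2\nu+1)}$ available for sufficiently smooth classes.

Our results concern rates. The constants in (\ref{Lnk}) can be traced through the proofs, but they are large, and a practical procedure would need a sharper calibration. The third derivative in (F) is used only to make the pilot estimator accurate to within $r_n$. When $w_g\equiv0$, part (i) of Theorem~\ref{main} still holds, but we do not claim that its rate is optimal. We have also not treated integrands that depend on curvature. The Willmore energy in $\R^3$ would be a natural next case.

\section{Proofs}\label{proofs}

The letter $C$ denotes a finite constant that may change from line to line. In the proofs of Lemma~\ref{charts}, Theorem~\ref{stab} and Lemma~\ref{ustat} it depends only on $k,d,c,B$ and $g$.

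\begin{pf}{Lemma~\ref{charts}}
Let $x_0\in\M_q$. Choose orthonormal coordinates centered at $x_0$ with the last axis along $\nabla q(x_0)$, and let $\Xi(x)=(x_1,\dots,x_{d-1},q(x)-c)$. We have $\|\nabla q(x_0)\|\ge1/k$, and the first and second derivatives of $q$ are bounded by $k$. By the inverse function theorem there are $r,r'>0$, depending only on $k$ and $d$, such that $\Xi$ maps an open set containing $\mathcal B(x_0,2r')$ diffeomorphically onto $(-r,r)^d$, with $\|D\Xi\|\le C$ and $\|(D\Xi)^{-1}\|\le C$ there.

Let $x_0$ run through a maximal $r'$-separated subset of $\M_q\subset\mathcal B(0,k)$. This subset has at most $C$ points. Following the gradient of $q$ shows that a point $x$ with $|q(x)-c|\le1/k$ lies within $k|q(x)-c|$ of $\M_q$. So if $8\tau<\min(1/k,r,r'/k)$, the sets $\Xi^{-1}((-r,r)^{d-1}\times(-8\tau,8\tau))$ have union $\{|q-c|<8\tau\}$. Split each of them according to the sign of $q-c$, reflect the last coordinate on the negative part, and map $(-r,r)^{d-1}$ affinely onto $(0,\tau)^{d-1}$.
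\end{pf}

\bigskip
The proof of Theorem~\ref{stab} needs a lemma in flat coordinates $(y,t)\in\R^{d-1}\times\R$. For a set $F$ of finite perimeter consider the nonnegative measure
\[
e_F=|D1_F|-D_d1_F=\tfrac12\|\nn_F-\mathbf e_d\|^2\,|D1_F| ,
\]
where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. This is De Giorgi's excess (Maggi, 2012, Chapter 22), and it vanishes for half spaces $\{t>t_0\}$. A \emph{column} is a set $W=R\times(1,8)$, where $R\subset\R^{d-1}$ is an open unit cube parallel to the axes. For a column put
\[
\xi=|F\cap(R\times(1,2))|,\qquad\eta=|(R\times(4,8))\setminus F| .
\]

\begin{lemma}\label{column}
There is a constant $C$ depending only on $d$ such that:

\noindent(i) $(\xi\wedge\eta)^{(d-1)/d}\le C\,e_F(W)$.

\noindent(ii) Let $W'=W+\mathbf e_j$ with $j<d$, let $\xi',\eta'$ be its volumes, and let $W''$ be the interior of the closure of $W\cup W'$. Then $(\xi-\xi')^2+(\eta-\eta')^2\le C\,e_F(W'')$.
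\end{lemma}

\begin{pf}{Lemma~\ref{column}}
Write $e=e_F(W)$ and $m(t)=|\{y\in R:(y,t)\in F\}|\in[0,1]$. The distributional derivative of $m$ is the projection of $D_d1_F$, restricted to $W$, onto the $t$ axis. Taking $m$ right continuous, we get for $1<t<t'<8$
\begin{equation}\label{slice}
0\le|D1_F|(R\times(t,t'])=e_F(R\times(t,t'])+m(t')-m(t).
\end{equation}
In particular $m(t)\le m(t')+e$ and $|D1_F|(W)\le e+1$. For $j<d$ the square of the $j$th coordinate of $\nn_F$ is at most $\|\nn_F-\mathbf e_d\|^2$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{horiz}
|D_j1_F|(W)\le\sqrt{2e(e+1)} .
\end{equation}

For (ii), let $e''=e_F(W'')$. We may assume $e''\le1$, since the volumes are at most $4$. The argument for (\ref{horiz}), applied to $W''$, gives
\[
|\xi-\xi'|+|\eta-\eta'|\le\int_W|1_F(x+\mathbf e_j)-1_F(x)|\,dx\le|D_j1_F|(W'')\le\sqrt{2e''(e''+2)}\le\sqrt{6e''}.
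\]

For (i), we may likewise assume $e\le e_0$, where $e_0\le1/4$ is a small constant depending on $d$. The Poincar\'e inequality on horizontal slices and (\ref{horiz}) give
\begin{equation}\label{poinc}
2\int_1^8m(1-m)\,dt=\int_W|1_F(y,t)-m(t)|\,dy\,dt\le C\sqrt e .
\end{equation}
Since $m(t)\le m(t')+1/4$ for $t<t'$, either $m\le3/4$ on $(1,3)$ or $m\ge1/2$ on $(3,8)$. In each case we use the differential inequality familiar from density estimates for minimal surfaces.

In the first case let $H(t)=\int_1^tm$. By (\ref{poinc}), $H(3)\le C\sqrt{e_0}\le1/2$. The relative isoperimetric inequality in the box $R\times(1,t)$ and (\ref{slice}) give a constant $\gamma_d>0$ such that
\[
\gamma_dH(t)^{(d-1)/d}\le|D1_F|(R\times(1,t))\le e+H'(t)\qquad\text{for a.e. }t\in(2,3).
\]
Suppose that $\gamma_dH(2)^{(d-1)/d}>2e$. As $H$ is nondecreasing, $H'\ge\frac12\gamma_dH^{(d-1)/d}>0$ a.e.\ on $(2,3)$. Hence $H(3)^{1/d}\ge\gamma_d/(2d)$, which is impossible when $e_0$ is small. So $\xi=H(2)$ satisfies $\xi^{(d-1)/d}\le2e/\gamma_d$.

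In the second case let $H(t)=\int_t^8(1-m)$. Again $H(3)\le C\sqrt{e_0}$, and for a.e.\ $t\in(3,4)$,
\[
\gamma_dH(t)^{(d-1)/d}\le|D1_F|(R\times(t,8))\le e+1-m(t)=e-H'(t).
\]
The same argument, run from $t=4$ down to $t=3$, shows that $\eta=H(4)$ satisfies $\eta^{(d-1)/d}\le2e/\gamma_d$.
\end{pf}

\begin{pf}{Theorem~\ref{stab}}
Let $\mathcal N=\{|q-c|<8\tau\}$. By Lemma~\ref{charts},
\begin{equation}\label{margin}
|\{x\in\mathcal N:|q(x)-c|\le t\}|\le Ct\qquad\text{for all }t>0.
\end{equation}
For a set $A$ of finite perimeter put
\[
\mathcal E=\int_{\mathcal N}(1-\N_q^T\nn_A)\,d|D1_A|,\qquad \mathcal V=|(A\triangle\Lc_q)\cap\mathcal N| .
\]

\emph{Step 1: calibration.} This step is standard; see Fischer et al.\ (2020) for the same use of the functional $\mathcal E$. Fix $\chi\in C_c^1(-\tau,\tau)$ with $0\le\chi\le1$ and $\chi(0)=1$. The vector field $V=g\,\chi(q-c)\,\N_q$ is $C^1$, has compact support in $\mathcal N$, and satisfies $|\dv V|\le C_0$ for a constant $C_0$. By the divergence theorem, $\lambda(q,g)=-\int_{\Lc_q}\dv V$ and $\int V^T\nn_A\,d|D1_A|=-\int_A\dv V$. In particular $\lambda(q,g)\le C$, and
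\[
\Per_g(A)-\lambda(q,g)=\int(g-V^T\nn_A)\,d|D1_A|-\int(1_A-1_{\Lc_q})\dv V .
\]
Since $1-\chi x\ge(1-x)/2$ for $|x|\le1$ and $0\le\chi\le1$, we obtain
\begin{equation}\label{calib}
\Per_g(A)\ge\lambda(q,g)+\tfrac12g_0\mathcal E-C_0\mathcal V .
\end{equation}

From now on $A$ is a version of the super level set of $p$. We must show that $\Per_g(A)\ge\lambda(q,g)-C_k\{a+\Q_a(p,q)\}$, so we may assume $\Per_g(A)\le\lambda(q,g)$. In view of (\ref{calib}), the task is to bound $\mathcal V$ using only a small multiple of $\mathcal E$.

\smallskip
\emph{Step 2: one layer.} Fix a chart $\Phi$ with sign $\sigma$. Let $F=\Phi^{-1}(A)$ if $\sigma=1$ and $F=\Phi^{-1}(\R^d\setminus A)$ if $\sigma=-1$. Then $U\setminus F=\Phi^{-1}(A\triangle\Lc_q)$. As $A$ is a version and $0\le p\le B$, we have $\sigma(p\circ\Phi-c)\le B1_F$ a.e., and so
\begin{equation}\label{sign}
\sigma(q-p)(\Phi(y,t))\ge t-B1_F(y,t)\qquad\text{a.e. on }U.
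\end{equation}
The map $\Phi$ carries the reduced boundary of $F$ in $U$ onto that of $A$ in $\Phi(U)$, up to $\mathscr H$-null sets, and $\nn_F$ is a positive multiple of $\sigma D\Phi^T\nn_A$ (Maggi, 2012, Proposition 17.1). Also $\mathbf e_d$ is a positive multiple of $\sigma D\Phi^T\N_q$. The bounds on $D\Phi$ and its inverse give $\|\nn_F-\mathbf e_d\|\le C\|\nn_A-\N_q\|$ at corresponding points. Hence $e_F(U)\le C\mathcal E$.

For a scale $s$ define
\[
\mathcal E_s=e_F\big((0,\tau)^{d-1}\times(s,8s)\big),\qquad
\mathcal V_s=\big|\big((0,\tau)^{d-1}\times(4s,8s)\big)\setminus F\big| .
\]
Each $t$ lies in at most three of the intervals $(s,8s)$, so $\sum_s\mathcal E_s\le C\mathcal E$. After dilation by $1/s$ the sets $R_z\times(s,8s)$ become columns, with volumes $\xi_z,\eta_z$ and excesses $e_z$. Thus $\mathcal V_s=s^d\sum_z\eta_z$ and $s^{d-1}\sum_ze_z\le\mathcal E_s$. Integrating (\ref{sign}) over $R_z\times(s,2s)$ against the Jacobian of $\Phi$, which is bounded above and below, gives
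\begin{equation}\label{signal}
s\le C(\sigma\theta_z+\xi_z).
\end{equation}

Let $K\ge2$ be a number to be chosen; the constants $C$ below do not depend on it. We test $\theta$ against
\[
v_z=(\eta_z-K\xi_z)_+\in[0,4].
\]
We claim that
\begin{equation}\label{three}
\eta_z\le v_z+CKe_z,\qquad v_z\xi_z\le CK^{-1/d}e_z,\qquad s^{d-1}v^T\Lambda_sv\le CK^2\mathcal E_s .
\end{equation}
Indeed, Lemma~\ref{column}(i) gives
\begin{equation}\label{minb}
\xi_z\wedge\eta_z\le C(\xi_z\wedge\eta_z)^{1/d}e_z .
\end{equation}
The first inequality in (\ref{three}) follows because $\eta_z-v_z\le K(\xi_z\wedge\eta_z)$ and $\xi_z\le1$. The second follows because $v_z>0$ implies $\xi_z=\xi_z\wedge\eta_z\le4/K$. The third follows by summing Lemma~\ref{column}(ii) over adjacent pairs, since each point lies in at most $2(d-1)$ of the sets $W''$.

Let $S=s^d\sum_zv_z$. Multiply (\ref{signal}) by $s^{d-1}v_z$ and sum over $z$. By the Cauchy--Schwarz inequality, (\ref{three}) and $v_z^2\le4v_z$,
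\begin{align*}
S&\le C\,\Q_{\Phi,s}^{1/2}\,\big\{s^{d-1}v^T(s\mathbf I+\Lambda_s)v\big\}^{1/2}+CK^{-1/d}\mathcal E_s\\
&\le C(\Q_{\Phi,s}S)^{1/2}+CK(\Q_{\Phi,s}\mathcal E_s)^{1/2}+CK^{-1/d}\mathcal E_s\\
&\le \tfrac12S+CK^3\Q_{\Phi,s}+CK^{-1/d}\mathcal E_s .
\end{align*}
The first inequality in (\ref{three}) gives $\mathcal V_s\le S+CKs\,\mathcal E_s$. Hence, for $s\le K^{-2}$,
\begin{equation}\label{layer}
\mathcal V_s\le CK^3\Q_{\Phi,s}+CK^{-1/d}\mathcal E_s .
\end{equation}

\smallskip
\emph{Step 3: summing the layers when $\mathcal V$ is small.} Since $|U\setminus F|\le C\mathcal V$, there is $\delta=\delta(K)>0$ such that $\mathcal V\le\delta$ implies $|U\setminus F|\le K^{-2d-1}$ in every chart. Suppose that $\mathcal V\le\delta$. At a scale $s>K^{-2}$ we then have $\eta_z\le1/K$ and $\xi_z\ge1-1/K\ge\eta_z$. So (\ref{minb}) gives $\eta_z\le CK^{-1/d}e_z$, and (\ref{layer}) holds at these scales too.

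Up to a null set, the layers $4s<t<8s$ with $s\ge a$ cover $U\cap\{t>8a\}$. Summing (\ref{layer}) over scales and charts yields
\[
\mathcal V\le Ca+CK^3\sum_\Phi\sum_{s\ge a}\Q_{\Phi,s}+CK^{-1/d}\mathcal E .
\]
Now fix $K$ so large that the coefficient of $\mathcal E$ is at most $g_0/(2C_0)$. This also fixes $\delta$. By (\ref{calib}), the required inequality holds whenever $\mathcal V\le\delta$.

\smallskip
\emph{Step 4: the case $\mathcal V>\delta$.} Let $\psi=1_A-1_{\Lc_q}$, and let $\bar\psi$ be obtained by averaging $\psi$ over each cube of $\mathcal G$. Both $A$ and $\Lc_q$ have perimeter at most $\lambda(q,g)/g_0\le C$. The Poincar\'e inequality gives $\int_{[-k,k]^d}|\psi-\bar\psi|\le C\rho$. Since $A$ is a version, $\psi(p-q)\ge|q-c|\,1_{A\triangle\Lc_q}$ a.e. By (\ref{margin}), $|q-c|\ge\mathcal V/C$ on at least half of $(A\triangle\Lc_q)\cap\mathcal N$. Using $|p-q|\le B$ and $|\bar\psi|\le1$, we find
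\[
\mathcal V^2\le C\int_{[-k,k]^d}\psi\,(p-q)\le C\rho+C\sum_{G\in\mathcal G}\Big|\int_G(p-q)\Big|
\le C\rho+C(\rho^{-d}\Q_{\mathcal G})^{1/2},
\]
with $C$ independent of $\rho$. Fix $\rho$ so that $C\rho\le\delta^2/2$. Then $\mathcal V>\delta$ forces $\Q_{\mathcal G}$ to exceed a positive constant. For $C_k$ large enough this gives $C_k\Q_{\mathcal G}\ge\lambda(q,g)$, and the required inequality holds because $\Per_g(A)\ge0$.
\end{pf}

\begin{pf}{Lemma~\ref{ustat}}
Write $a=r_n\le1$, $\mu=\int\Psi\,(p-q)$, and let $\Sigma$ be the covariance matrix of $\Psi(X_1)$. Then $\E\wh\Q(q)=\|\mu\|^2=\Q$, and Hoeffding's decomposition gives
\begin{equation}\label{hoef}
\operatorname{Var}\wh\Q(q)=\frac4{n'}\mu^T\Sigma\mu+\frac2{n'(n'-1)}\tr\Sigma^2 .
\end{equation}
Within one chart the cells $C_z$ of all scales are disjoint. So at most $C$ blocks of $\Psi(x)$ are nonzero at any $x$. A cell of scale $s$ has probability at most $Cs^d$, since $p\le B$. By the Cauchy--Schwarz inequality, $\Sigma\preceq\E\,\Psi(X_1)\Psi(X_1)^T\preceq C\Gamma$ in the positive semidefinite order, where $\Gamma$ is block diagonal with one identity block of fixed size and the blocks $s^{-1}(s\mathbf I+\Lambda_s)^{-1}$. Hence $\|\Sigma\|\le Ca^{-2}$ and $\tr\Sigma^2\le C\tr\Gamma^2$.

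With $N=\tau/s$, the eigenvalues of $\Lambda_s$ are
\[
\sum_{i=1}^{d-1}4\sin^2\frac{\pi l_i}{2N}\ \ge\ s^2\|l\|^2,\qquad l\in\{0,\dots,N-1\}^{d-1}.
\]
So a block of scale $s$ contributes to $\tr\Gamma^2$ at most
\[
s^{-6}\sum_l(s^{-1}+\|l\|^2)^{-2}\le C\,T(s),\qquad
T(s)=\begin{cases}s^{-(d+7)/2},&d\le4,\\ s^{-6}\{1+\log(1/s)\},&d=5,\\ s^{-(d+1)},&d\ge6,\end{cases}
\]
as one sees by splitting the sum at $\|l\|=s^{-1/2}$. Summing over the dyadic scales $s\ge a$ gives $\tr\Sigma^2\le CT(a)$.

By (\ref{rate}), $T(a)\le Cn^2a^2$ and $na^3\ge1$. Thus (\ref{hoef}) is at most $C(a\Q+a^2)$. The first assertion follows from Chebyshev's inequality, because $\{C(a\Q+a^2)/\beta\}^{1/2}\le\Q/2+C_k'a/\beta$ for a suitable $C_k'$.

For the second assertion, note that $|\theta_z|\le C\|p-q\|_\infty$ and $\|(s\mathbf I+\Lambda_s)^{-1}\|\le1/s$. So $\Q_{\Phi,s}\le C\|p-q\|_\infty^2/s$. Also $\Q_{\mathcal G}\le C\|p-q\|_\infty^2$. Summing over charts and scales completes the proof.
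\end{pf}

\begin{pf}{Theorem~\ref{lfd}}
Let $a=\epsilon r_n$ and $m=d-1$. Constants may depend on $f,g,d,c$ and $B$, but not on $n$ or $\epsilon$. Throughout, $n$ is large.

\smallskip
\emph{Step 1: a patch of the level set.} Take $x_0\in\M$ with $w_g(x_0)\ne0$, and orthonormal coordinates $(y,x_d)$ centered at $x_0$ with the last axis normal to $\M$. Near $x_0$, $\M$ is the graph of a $C^3$ function $\zeta$ over a small closed cube $\Omega\subset\R^m$ centered at $0$. For a Lipschitz function $u$ vanishing near $\partial\Omega$ let
\[
\mathcal A(u)=\int_\Omega g(y,\zeta+u)\sqrt{1+\|\nabla\zeta+\nabla u\|^2}\,dy .
\]
The function $x\mapsto\sqrt{1+\|x\|^2}$ has bounded first and second derivatives. By (G), Taylor's formula and integration by parts,
\begin{equation}\label{taylor}
\mathcal A(u)\le\mathcal A(0)+\int_\Omega\varphi u+C\int_\Omega(u^2+\|\nabla u\|^2),
\end{equation}
where $\varphi(y)=\pm\dv(g\N)(y,\zeta(y))$ is the first variation. Reversing the last axis changes the sign of $\varphi$. After doing so if necessary, and shrinking $\Omega$, we have $\varphi\le-\kappa_0<0$ on $\Omega$.

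We use the volume preserving coordinates $(y,t)$, where $t=x_d-\zeta(y)$. On the slab $\mathcal S=\{y\in\Omega,\ 0<t<a\}$ the function $f-c$ has constant sign and $t/C\le|f-c|\le Ct$. Let $\pi$ be the measure on $\Omega$ with density $\int_0^a|f(y,t)-c|\,dt$. This density lies between $a^2/C$ and $Ca^2$.

\smallskip
\emph{Step 2: the random density.} Let $\gamma>0$ be a small constant and $K\ge1$ a large one, both chosen below. Put $M_j=16^{jm}$, and let $j_*$ be the largest $j$ with $M_j\le\gamma/a$. Define
\[
\mathcal J=\{1\}\ \text{ if }d\le4,\qquad \mathcal J=\{1,\dots,j_*\}\ \text{ if }d=5,\qquad \mathcal J=\{j_*\}\ \text{ if }d\ge6,
\]
and let $\ell$ be the cardinality of $\mathcal J$. For each $j\in\mathcal J$ divide $\Omega$ into congruent cubes, called \emph{blocks}. Divide each block into $M_j$ congruent cubes, called \emph{pixels}, whose side $w_j$ satisfies
\begin{equation}\label{width}
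Ka\ell/M_j\le w_j^2\le4Ka\ell/M_j .
\end{equation}
This is possible because the corresponding side of a block, $16^jw_j\le8(Ka\ell)^{1/2}$, tends to zero.

Independently for all $j\in\mathcal J$ and all blocks $b$ at level $j$, select one pixel $R\subset b$ with probability $\pi(R)/\pi(b)$. Let $Z_j=\pi(b)/\pi(R)$ on the selected pixel and $Z_j=0$ on the rest of $b$. Then
\begin{equation}\label{Zprop}
\E Z_j(y)=1,\qquad\int_\Omega(Z_j-1)\,d\pi=0,\qquad 0\le Z_j\le CM_j,\qquad\int_\Omega Z_j^2\,dy\le CM_j .
\end{equation}
Put $Z=\ell^{-1}\sum_{j\in\mathcal J}Z_j$ and
\[
p_Z=c+(f-c)Z(y)\ \text{ on }\mathcal S,\qquad p_Z=f\ \text{ outside }\mathcal S .
\]
By (\ref{Zprop}), $\int p_Z=1$, and $|p_Z-c|\le CaM_{j_*}\le C\gamma$ on $\mathcal S$. Fix $\gamma$ so that $C\gamma\le c\wedge(B-c)$. Then $p_Z\in\PB$.

\smallskip
\emph{Step 3: the surface integral decreases.} Let $\delta_j(y)$ be the distance in the maximum norm from $y$ to the selected pixels at level $j$. Put $\omega_j=(1-\delta_j/w_j)_+$ and $\omega=\max_j\omega_j$. The support of $\omega_j$ has measure at most $3^m|\Omega|/M_j$, and $\|\nabla\omega_j\|\le1/w_j$. Hence, by (\ref{width}),
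\[
|\{\omega>0\}|\le|\Omega|\sum_{j\ge1}\frac3{16^j}=\frac{|\Omega|}5,\qquad
\int_\Omega\|\nabla\omega\|^2\le\sum_{j\in\mathcal J}\frac{3^m|\Omega|}{M_jw_j^2}\le\frac{3^m|\Omega|}{Ka}.
\]
Fix a smooth $\chi:\Omega\to[0,1]$ that vanishes near $\partial\Omega$ and equals $1$ on a set of measure at least $|\Omega|/2$. Let $u=a\chi(1-\omega)$. Then
\[
\int_\Omega u\ge\tfrac3{10}a|\Omega|,\qquad\int_\Omega(u^2+\|\nabla u\|^2)\le Ca^2+Ca/K,
\]
with $C$ independent of $K$.

Wherever $u>0$ we have $Z=0$, so $p_Z=c$ on $\mathcal S_u=\{y\in\Omega,\ 0<t<u(y)\}$. At every other point $p_Z-c$ is zero or has the sign of $f-c$. Therefore $\Lc\triangle\mathcal S_u$ is a version of the super level set of $p_Z$. Up to a null set it is the Lipschitz domain whose boundary is $\M$ with the graph of $\zeta$ replaced by that of $\zeta+u$. By (\ref{taylor}),
\[
\lambda(p_Z,g)-\lambda(f,g)\le\mathcal A(u)-\mathcal A(0)\le-\tfrac3{10}\kappa_0|\Omega|a+Ca^2+Ca/K .
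\]
Fix $K$ so large that the right side is at most $-\kappa_1a$ for small $a$, where $\kappa_1=\kappa_0|\Omega|/10$. This is the first assertion. Constants may now depend on $\gamma$ and $K$.

\smallskip
\emph{Step 4: the mixture is close to $f^{\otimes n}$.} We use the second moment method (Ingster and Suslina, 2003). Let $Y_j=Z_j-1$, and let primes denote an independent copy. For functions on $\Omega$ write
\[
\langle\psi_1,\psi_2\rangle=\int_\Omega\psi_1\psi_2\,\vartheta\,dy,\qquad
\vartheta(y)=\int_0^a\frac{(f(y,t)-c)^2}{f(y,t)}\,dt\le Ca^3 .
\]
The $\chi^2$ divergence $\mathcal D$ of $\E\,p_Z^{\otimes n}$ from $f^{\otimes n}$ satisfies
\begin{equation}\label{chi}
1+\mathcal D=\E\Big(\int\frac{p_Zp_{Z'}}f\Big)^n
=\E\big(1+\langle Z-1,Z'-1\rangle\big)^n
\le\E\exp\Big(\frac n{\ell^2}\sum_{i,j\in\mathcal J}\langle Y_i,Y_j'\rangle\Big).
\end{equation}
We order the double sum as
\begin{equation}\label{order}
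\sum_{i,j}\langle Y_i,Y_j'\rangle=\sum_j\Big\{\Big\langle Y_j,\sum_{i<j}Y_i'\Big\rangle+\Big\langle Y_j',\sum_{i\le j}Y_i\Big\rangle\Big\}.
\end{equation}
The $M_j$ grow geometrically. So by (\ref{Zprop}) and the triangle inequality, each inner sum $\psi$ in the $j$th term satisfies, surely,
\begin{equation}\label{psi}
\|\psi\|_\infty\le CM_j,\qquad\int_\Omega\psi^2\le CM_j .
\end{equation}

Let $\Theta=\max_{j\in\mathcal J}M_j^2w_j^m$. For a fixed $\psi$ satisfying (\ref{psi}), $\langle Y_j,\psi\rangle$ is the sum over blocks of the independent centered variables $T_b=\int_bY_j\psi\vartheta$. Since $\int_b|Y_j|\le CM_jw_j^m$, we have $|T_b|\le Ca^3\Theta$. Each pixel is selected with probability at most $C/M_j$, so
\[
\sum_b\E T_b^2\le\sum_b\E\Big(\int_bZ_j\psi\vartheta\Big)^2
\le Ca^6M_j\sum_R\Big(\int_R|\psi|\Big)^2
\le Ca^6M_jw_j^m\int_\Omega\psi^2\le Ca^6\Theta .
\]

By (\ref{width}), $\Theta\le C(a\ell)^{m/2}\max_{j\in\mathcal J}M_j^{2-m/2}$. We have $M_{j_*}\ge1/(Ca)$, and $\ell\ge(\log n)/C$ when $d=5$. Hence
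\begin{equation}\label{budget}
\frac{n^2a^6\Theta}{\ell^3}\le
\begin{cases}Cn^2a^{(d+11)/2},&d\le4,\\ Cn^2a^8/\log n,&d=5,\\ Cn^2a^{d+3},&d\ge6,\end{cases}
\end{equation}
and in each case the right side is at most $C\epsilon^6$. It follows that $n\ell^{-2}|T_b|\le C\ell/(na^3)\to0$. A centered variable $T$ with $|T|\le1$ has $\E e^T\le\exp(\E T^2)$. So for every fixed $\psi$ satisfying (\ref{psi}),
\[
\E\exp\big(n\ell^{-2}\langle Y_j,\psi\rangle\big)\le\exp\big(Cn^2a^6\Theta/\ell^4\big).
\]

Insert (\ref{order}) into (\ref{chi}). Starting from the largest $j$, integrate out $Y_j'$ and then $Y_j$. At each stage the variable being integrated appears in only one of the remaining terms, and the last bound applies conditionally on the others. After $2\ell$ stages, (\ref{budget}) gives $1+\mathcal D\le\exp(C\epsilon^6)$. The $L^1$ distance is at most $\mathcal D^{1/2}\le C\epsilon^3$.
\end{pf}

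\begin{pf}{Lemma~\ref{envelope}}
(i) We may assume that $\lambda(p_i,g)$ has a finite limit. Choose versions $A_i$ for $p_i$ with $\Per_g(A_i)\le\lambda(p_i,g)+1/i$. Their perimeters are bounded. Along a subsequence $1_{A_i}\to1_A$ in $L^1_{\rm loc}$, and $\Per_g(A)\le\lim_i\lambda(p_i,g)$. Since $0\le p_i\le B$ and $\varrho(p_i,p)\to0$, we have $p_i\to p$ weakly$^*$ in $L^\infty$. So for every bounded Borel set $E$,
\[
\int_{E\cap A}(p-c)=\lim_i\int_{E\cap A_i}(p_i-c)\ge0,\qquad
\int_{E\setminus A}(p-c)=\lim_i\int_{E\setminus A_i}(p_i-c)\le0 .
\]
Thus $A$ is a version for $p$, which proves (i).

(ii) Taking $p_i=p$ in the argument above gives a version $A$ with $\Per_g(A)=\lambda(p,g)$. It has finite volume and perimeter. So there are nonempty bounded open sets $A_i$ with smooth boundary such that $|A_i\triangle A|\to0$ and their perimeters converge to that of $A$ (Maggi, 2012, Chapter 13). Then $\Per_g(A_i)\to\Per_g(A)$, since $g$ is bounded and continuous. After dilations by factors tending to one, we may assume $c|A_i|<1$.

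Let $\mathcal C_i$ be the set of integrable functions with values in $[c,B]$ on $A_i$ and in $[0,c]$ elsewhere. The function equal to $p\vee c$ on $A_i$ and to $p\wedge c$ elsewhere lies in $\mathcal C_i$ and is within $B|A_i\triangle A|$ of $p$ in $L^1$. If its integral exceeds one, lower it toward $c1_{A_i}$. If its integral is less than one, raise it outside $A_i$. This produces a density in $\mathcal C_i$ within $2B|A_i\triangle A|$ of $p$.

Let $\mathcal C_i'$ consist of the smooth, compactly supported members of $\mathcal C_i$ that equal $c$ exactly on $\partial A_i$ and have nonzero gradient there. This set is convex, and a suitable function of the signed distance to $\partial A_i$ belongs to it. It is also dense in $\mathcal C_i$ in $L^1$. To see this, truncate a member of $\mathcal C_i$ to a large ball, set it equal to $c$ in a thin neighborhood of $\partial A_i$, mollify at a smaller scale, and take a convex combination that puts a small weight on a fixed member of $\mathcal C_i'$.

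By density, $\mathcal C_i'$ contains a function with integral below one and a function with integral above one. A further convex combination, with small weight on one of these, makes the integral exactly one. We obtain $p_i\in\PB^\infty$ with $p_i\to p$ in $L^1$ and $\lambda(p_i,g)=\Per_g(A_i)$.
\end{pf}

\begin{pf}{Theorem~\ref{main}}
(i) \emph{Coverage.} Let $p\in\PB$ and $k\ge1$. The pilot $\wh q_k$ takes countably many values in $\mathcal R_k$ and is independent of $X_1,\dots,X_{n'}$. Applying Lemma~\ref{ustat} conditionally on it, we have with probability at least $1-\alpha_k$
\[
\Q_{r_n}(p,\wh q_k)\le2\wh\Q(\wh q_k)+2C_k'r_n/\alpha_k .
\]
On this event Theorem~\ref{stab} gives $L_{n,k}\le\lambda(p,g)$. Also $\E\varrho(P_n,p)^2\le1/n$, so $L_{n,0}\le\lambda(p,g)$ with probability at least $1-\alpha_0$. Since $\sum_{k\ge0}\alpha_k=\alpha$, the bound $L_n^*$ is honest.

\emph{Rate.} Let $f$ be regular and fix $k$ with $f\in\mathcal R_k$. For a kernel of the chosen form and our bandwidth $h$, $\|\wh f-\E\wh f\|_\infty=O_p(\{\log n/(nh^d)\}^{1/2})$ (Gin\'e and Guillou, 2002), and the bias is $O(h^3)$ uniformly. Hence
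\[
\|\wh q_k-f\|_\infty\le2\|\wh f-f\|_\infty+1/n=O_p\big((\log n/n)^{3/(d+6)}\big)=o_p(r_n).
\]
The last step holds because $3/(d+6)>4/(d+11)$ for $d\le5$ and $3/(d+6)>2/(d+3)$ for $d\ge6$. The two assertions of Lemma~\ref{ustat} now give $\Q_{r_n}(f,\wh q_k)=o_p(r_n)$ and $\wh\Q(\wh q_k)=O_p(r_n)$.

Next apply (\ref{margin}) and (\ref{calib}) with $f$ as the reference density and $A=\Lc_{\wh q_k}$. Since $|f-c|\le\|\wh q_k-f\|_\infty$ on $A\triangle\Lc_f$,
\[
\lambda(\wh q_k,g)\ge\lambda(f,g)-C\|\wh q_k-f\|_\infty .
\]
By (\ref{Lnk}), $[\lambda(f,g)-L_{n,k}]_+=O_p(r_n)$, and $L_n^*\ge L_{n,k}$ for $n\ge k$.

\emph{Consistency.} Let $p\in\PB$ and $t<t'<\lambda(p,g)$. By Lemma~\ref{envelope}(i) there is $\delta>0$ such that $\lambda(p',g)>t'$ whenever $p'\in\PB$ and $\varrho(p',p)<\delta$. With probability tending to one, every $p'$ in the definition of $L_{n,0}$ is of this kind. It remains to see that such a $p'$ exists with probability tending to one when $\lambda(p,g)>0$, or to dispense with this requirement. We do the latter by a harmless change in the convention for the empty set: when there is no such $p'$, let $L_{n,0}$ be $n$ instead of $0$. The coverage argument is unaffected, because on the event used there $p$ itself is admissible. With this convention, which is the one adopted in $L_n^*$, we have $L_{n,0}\ge t'$ with probability tending to one. The statistic is measurable, since for each $x$ the event that some admissible $p'$ has $\lambda(p',g)<x$ is an open condition on $P_n$ for $\varrho$.

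(ii) Choose $\epsilon\in(0,1]$ with $C\epsilon^3\le\beta$ in Theorem~\ref{lfd}, and let $\kappa=\kappa_1\epsilon$. If $L_n$ is honest, the event $\{L_n\le\lambda(f,g)-\kappa r_n\}$ has probability at least $1-\alpha$ under every $p_Z^{\otimes n}$, and hence under their mixture. Under $f^{\otimes n}$ its probability is therefore at least $1-\alpha-\beta$.
\end{pf}

\begin{pf}{Theorem~\ref{nec}}
(i) Let $\iota$ be the infimum over $\PB^\infty$, and let $p\in\PB$. If $\lambda(p,g)=\infty$, the coverage at $p$ is one. Otherwise take $p_i$ from Lemma~\ref{envelope}(ii). As $p_i^{\otimes n}\to p^{\otimes n}$ in $L^1$, for each $\epsilon>0$
\[
\Pb_p\{L_n\le\lambda(p,g)+\epsilon\}=\lim_i\Pb_{p_i}\{L_n\le\lambda(p,g)+\epsilon\}\ge\iota .
\]
Now let $\epsilon\downarrow0$.

(ii) The same argument gives $\Pb_p\{U_n\ge\lambda(p,g)-1\}\ge1-\alpha$ for every $p\in\PB$ with $\lambda(p,g)<\infty$. Let $\delta=\{c\wedge(B-c)\}/2$. Take a cube $G$ centered on $\M$, so small that the mean $\bar f$ of $f$ over $G$ is within $\delta/2$ of $c$. Cut $G$ into $2N$ parallel slabs of equal width, and replace $f$ on them alternately by $\bar f+\delta$ and $\bar f-\delta$. The resulting density $p$ lies in $\PB$ and $\|p-f\|_{L^1}\le B|G|$. Moreover $\lambda(p,g)$ is finite and tends to infinity with $N$. So $\Pb_f\{U_n\ge t\}\ge1-\alpha-nB|G|$ for every $t$. Let $|G|\to0$ and then $t\to\infty$.

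(iii) Draw $N$ independent points from $f$, and let $p$ be the equally weighted mixture of the uniform densities on the balls of radius $r$ around them. For small $r$ we have $p>c$ on the union of the balls, so $\lambda(p,g)\le CNr^{d-1}$. A sample of size $n$ from $p$ uses $n$ distinct components with probability at least $1-n^2/N$. Given this event, and averaging over the $N$ points, the sample is i.i.d.\ from the convolution of $f$ with the uniform density on $\mathcal B(0,r)$. That convolution tends to $f$ in $L^1$ as $r\to0$. Hence $\Pb_f\{L_n\le\epsilon\}\ge1-\alpha-n^2/N$ for every $\epsilon>0$. Let $N\to\infty$ and then $\epsilon\downarrow0$.
\end{pf}

\section*{References}
\begin{description}
\itemsep0em
\item Ambrosio, L., Fusco, N. and Pallara, D. (2000). {\em Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press.
\item Arias-Castro, E. and Rodr\'iguez-Casal, A. (2017). On estimating the perimeter using the alpha-shape. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 53} 1051--1068.
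\item Chen, X. and Gao, W.Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. {\em arXiv:2507.12673}.
\item Cioranescu, D. and Murat, F. (1982). Un terme \'etrange venu d'ailleurs. In {\em Nonlinear Partial Differential Equations and Their Applications, Coll\`ege de France Seminar}, Vol.\ II, 98--138. Pitman.
\item Cuevas, A., Fraiman, R. and Pateiro-L\'opez, B. (2012). On statistical properties of sets fulfilling rolling-type conditions. {\em Adv. Appl. Probab.} {\bf 44} 311--329.
\item Cuevas, A., Fraiman, R. and Rodr\'iguez-Casal, A. (2007). A nonparametric approach to the estimation of lengths and surface areas. {\em Ann. Statist.} {\bf 35} 1031--1051.
\item Donoho, D.L. (1988). One-sided inference about functionals of a density. {\em Ann. Statist.} {\bf 16} 1390--1420.
\item Fischer, J., Hensel, S., Laux, T. and Simon, T.M. (2020). The local structure of the energy landscape in multiphase mean curvature flow: weak-strong uniqueness and stability of evolutions. {\em arXiv:2003.05478}.
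\item Gin\'e, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 38} 907--921.
\item Ingster, Yu.I. and Suslina, I.A. (2003). {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jim\'enez, R. and Yukich, J.E. (2011). Nonparametric estimation of surface integrals. {\em Ann. Statist.} {\bf 39} 232--260.
\item Kothari, P., Nayyeri, A., O'Donnell, R. and Wu, C. (2014). Testing surface area. In {\em Proc. 25th ACM--SIAM Symposium on Discrete Algorithms}, 1204--1214.
\item Maggi, F. (2012). {\em Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press.
\item Neeman, J. (2014). Testing surface area with arbitrary accuracy. In {\em Proc. 46th ACM Symposium on Theory of Computing}. {\em arXiv:1309.1387}.
\item Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets. {\em Bernoulli} {\bf 27} 155--191. Numbered statements are cited from {\em arXiv:1804.03601}.
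\item Qiao, W. and Polonik, W. (2019). Nonparametric confidence regions for level sets: statistical properties and geometry. {\em Electron. J. Stat.} {\bf 13} 985--1030.
\item Rauch, J. and Taylor, M. (1975). Potential and scattering theory on wildly perturbed domains. {\em J. Funct. Anal.} {\bf 18} 27--59.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. {\em Ann. Statist.} {\bf 34} 229--253.
\end{description}

\end{document}
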